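\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{definition*}{Definitions}
\newtheorem*{assumptions*}{Assumptions}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ab}[1]{\lVert #1\rVert_{\mathrm{abs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\begin{flushleft}
{\Large\bf Staggered Penalized Ensemble Kalman Filters: Time-Uniform Accuracy for Linear Systems with Sparse, Well-Conditioned Forecast Precision}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Hou, Lawrence and Hero proposed that an ensemble Kalman filter can do without localization when the forecast inverse covariance (precision) is sparse, even if its pattern is unknown and changes over time. Their analysis covers one update from independent samples. We prove that their principle holds over an infinite horizon, for a modified filter, in linear Gaussian systems with non-degenerate process noise and uniformly well-conditioned Kalman covariances. The dynamics may be dense, unstable and time-varying, and are accessed only through forward runs. Let $p$ be the state dimension, and let $L$ bound the spectral norm of the entrywise absolute value of the forecast precision. For fixed conditioning, $O(L^2\eps^{-2}\log(2/\eps)\log^2(p/\eps))$ members bring the mean squared error within a factor $1+\eps$ of the Kalman filter's at every time. With $d$ non-zeros per row and fixed accuracy, this is $O(d\log^2p)$ members. For small $\eps$ and large $p$, every algorithm needs order $\eps^{-2}\max(L^2,\log p)$ forward runs in the worst case, so the bound is optimal up to logarithms. We also show that, on the same class, any gain computed from $n\ll\sqrt p$ independent draws of the exact Kalman forecast distribution gives a worst-case error per coordinate that grows with $p$. The accuracy bound extends to smooth non-linear systems in the small noise limit at each fixed time.

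\section{Introduction}

The ensemble Kalman filter (EnKF) \cite{evensen,burgers} replaces the covariance recursion of the Kalman filter by $n$ runs of the model. In geophysical problems $n$ is far below the state dimension $p$, so the sample covariance must be regularized. The usual remedy, localization, requires knowing which variables are close to each other. Hou, Lawrence and Hero \cite{hou} proposed the penalized EnKF (PEnKF), which assumes only that the forecast precision is sparse and learns its pattern again in each cycle.

Their theorem concerns the Kalman gain in a single cycle. It treats the members as independent samples, assumes the incoherence condition of \cite{ravikumar}, and bounds the squared Frobenius error by order $(s+p)\log(p)/n$, where $s$ is the number of edges. This leaves open the question that motivated the method: \emph{is a sparse forecast precision enough for a small ensemble to track the state indefinitely?}

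There are three obstacles. The members become dependent through the gains that they help to compute. Once an inexact gain has been used, the error of the filter no longer has the Kalman covariance, and dense dynamics can destroy the sparsity of its precision. Finally, a gain that is very accurate per coordinate can leave one unstable direction uncorrected. We overcome these obstacles for well-conditioned linear Gaussian systems by changing how the penalized precision is fitted.

\subsection*{Related Work}

Del Moral, Nasri and R\'emillard \cite{delmoral} obtain time-uniform estimates for the EnKF with ensembles larger than the state dimension. Majda and Tong \cite{majda} treat small ensembles under a low effective dimension. The closest results for many active dimensions concern localization. Tong \cite{tong} shows that, with order $\log p$ members, the error covariance of a local EnKF is dominated by its inflated ensemble covariance most of the time. He assumes banded dynamics on a known geometry and a stable localized structure of the ensemble covariance, which he verifies for weak interactions and sparse observations. Cheng, Sanz-Alonso and Waniorek \cite{cheng} prove time-uniform approximation of the Kalman filter for noiseless dynamics made of known, weakly coupled blocks. Their ensemble size is logarithmic in the number of blocks, and their bound has a bias proportional to the coupling. Al-Ghattas and Sanz-Alonso \cite{ghattas} allow an unknown sparsity pattern in the covariance, for a single update. Sparse precisions are also used in the filters of \cite{nino,leprovost,lunde,derrickson}. We know of no earlier time-uniform guarantee with $n\ll p$ whose only structural assumption is sparsity of the precision.

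Several of our ingredients have precedents. Applying a gain to members other than those that produced it goes back to Houtekamer and Mitchell \cite{houtekamer}. The use of the Kalman precision as a Lyapunov function is classical \cite{deyst}, and appears for ensembles in \cite{majda}. Our gain is built in stages as in boosting \cite{friedman}, and is analyzed by an energy decrement argument of the kind used in \cite{ttv}.

\subsection*{Proposed Method}

We propose a staggered penalized ensemble Kalman filter (SPEnKF). It runs a simple iteration for the gain and refits a penalized precision at each step, so as to minimize the analysis error of fresh members. These members come from cohorts of staggered ages. Each cohort follows the filter for order $\log p$ cycles, is used once, and is then restarted.

The proof never shows that a fitted matrix is close to the true precision. It uses the true precision only as a competitor. A step taken with it would reduce the \emph{unweighted} analysis error by at least the excess error \emph{in the Lyapunov norm} of the Kalman filter. The fitted step does nearly as well, and the unweighted error cannot decrease indefinitely. So the algorithm controls a Lyapunov function that it does not know.

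\subsubsection*{Outline}

Section 2 gives the model and the assumptions. Section 3 describes the filter and states its guarantee and two lower bounds. Section 4 applies the guarantee to sparse networks and to non-linear systems in the small noise limit. All proofs are in the appendix.

\section{Background}

For $t\ge1$, let the state $x_t\in\mathbb R^p$, $p\ge2$, and the observation $y_t$ satisfy
\begin{equation}\label{model}
x_t=F_tx_{t-1}+\omega_t,\qquad y_t=H_tx_t+\eta_t .
\end{equation}
The matrices are deterministic. The noises $\omega_t\sim N(0,Q_t)$ and $\eta_t\sim N(0,R_t)$ are independent, with $R_t\succ0$. The vector $x_0$ is known; a Gaussian prior can be absorbed into $Q_1$. The filter knows $Q_t,R_t,H_t$. It can evaluate the map $f_t(x)=F_tx$, but it has no access to the entries of $F_t$ or to its transpose.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^TMv$. Unless stated otherwise, $C$ is a universal constant.

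\subsection{Kalman and Ensemble Kalman Filters}

Let $J_t=H_t^TR_t^{-1}H_t$. The forecast and analysis covariances of the Kalman filter satisfy
\[
P_1^f=Q_1,\qquad P_t^a=\big((P_t^f)^{-1}+J_t\big)^{-1},\qquad P_{t+1}^f=F_{t+1}P_t^aF_{t+1}^T+Q_{t+1}.
\]
Any sequence of gains $K_t$ defines an estimate by $z_0=x_0$ and
\begin{equation}\label{filter}
z_t^f=f_t(z_{t-1}),\qquad z_t=z_t^f+K_t(y_t-H_tz_t^f).
\end{equation}
The Kalman gain $K_t^*=P_t^aH_t^TR_t^{-1}$ gives $\hat x_t=\E(x_t\mid y_1,\dots,y_t)$, whose mean squared error $\tr P_t^a$ is the least possible. The PEnKF uses the gain $(\Theta+J_t)^{-1}H_t^TR_t^{-1}$, where $\Theta$ is an $\ell_1$ penalized likelihood estimate of $(P_t^f)^{-1}$.

\subsection{Sparsity and the Absolute Norm}

Let $|M|$ be the matrix with entries $|M_{ij}|$, and let $\ab M=\|\,|M|\,\|$. This is a submultiplicative norm. For symmetric $\Theta$ it is at most the largest $\ell_1$ norm of a row. Hence, if $0\preceq\Theta\preceq I$ has at most $d$ non-zeros per row, then $\ab\Theta\le\sqrt d$. Dense matrices can also have a small absolute norm. For example, if $0\preceq\Theta\preceq I$ has no positive off-diagonal entry, then $\ab\Theta\le2$.

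For $\kappa\ge2$ and $L\ge1$, define the compact convex set
\[
\mathcal T_t=\{\Theta=\Theta^T:\ \Theta\succeq I/\kappa,\ \ \Theta+J_t\preceq I,\ \ \ab\Theta\le L\}.
\]

\begin{assumptions*}
For all $t\ge1$:
\begin{enumerate}[label=(A\arabic*)]
\item $Q_t\succeq I$, $\ P_t^a\succeq I$, and $P_t^f\preceq\kappa I$.
\item $(P_t^f)^{-1}$ is within spectral distance $\delta$ of $\mathcal T_t$.
\end{enumerate}
\end{assumptions*}

Assumption (A1) is a conditioning bound in convenient units. If $Q_t\succeq q_0I$, $P_t^f\preceq p_0I$ and $\|J_t\|\le j_0$, then it holds with $\kappa=\max(2,p_0/q_0+p_0j_0)$ after rescaling the state. Given (A1), assumption (A2) with $\delta=0$ says exactly that $\ab{(P_t^f)^{-1}}\le L$.

We assume no incoherence, no geometry, and no sparsity of $F_t$, $H_t$ or $Q_t$. In particular, $F_{t+1}$ can be replaced by $(P_{t+1}^f-Q_{t+1})^{1/2}O(P_t^a)^{-1/2}$, for any orthogonal $O$, without affecting the assumptions.

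\section{Staggered Penalized Ensemble Kalman Filter}

Given $\kappa$, $L$ and an accuracy $\eps\in(0,1]$, set
\begin{gather*}
\alpha=\frac{\eps}{10},\qquad\theta=\frac1{4\kappa},\qquad\mu=\frac{\alpha}{16\kappa^2},\qquad\chi=1-\frac\theta\kappa,\qquad c_j=1-\alpha+\alpha(1+\theta)^j,\\
\tau=\Big\lceil8\kappa\log\frac{32\kappa p}{\alpha^2}\Big\rceil,\qquad
\ell=\Big\lceil4\kappa^2\log\frac1\mu\Big\rceil,\qquad
m=\Big\lceil\frac{C_0\kappa^8}{\alpha^2}\big(L^2\log p+\kappa\log\kappa\big)\Big\rceil,
\end{gather*}
where $C_0$ is a sufficiently large universal constant. The ensemble consists of the estimate $z_t$ and $\tau+1$ cohorts of $\ell m$ members each. Each cycle therefore uses $n=1+(\tau+1)\ell m$ model runs.

The gain is computed as follows, with the time index omitted. If $\Theta$ were held fixed, the iteration in step 2 would converge to the PEnKF gain $(\Theta+J)^{-1}H^TR^{-1}$.

\begin{algo}[Penalized gain]\label{gain}
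The input is $\ell m$ vectors $e^j\in\mathbb R^p$, divided into $\ell$ batches of size $m$.
\begin{enumerate}
\item Draw independent $\eta^j\sim N(0,R)$ and put $\bd^j=He^j+\eta^j$. Set $K_{(0)}=0$.
\item For $k=0,\dots,\ell-1$, write $\mathcal K_k(\Theta)=(I-\Theta-J)K_{(k)}+H^TR^{-1}$ and set
\[
\Theta_{(k)}=\underset{\Theta\in\mathcal T}{\arg\min}\ \frac1m\sum_{j\in\text{batch }k}\|e^j-\mathcal K_k(\Theta)\bd^j\|^2+\mu\|\Theta\|_F^2,
\qquad K_{(k+1)}=\mathcal K_k(\Theta_{(k)}).
\]
\item Return $\tilde K=\sum_{k<\ell}w_kK_{(k)}$, where $w_k\propto\chi^{\ell-1-k}$ and $\sum_kw_k=1$.
\end{enumerate}
\end{algo}

\begin{algo}[SPEnKF]\label{spenkf}
Start $z_0$ and all members at $x_0$. Give the cohorts the due times $T=1,\dots,\tau+1$. For $t=1,2,\dots$ do the following, drawing all perturbations independently.
\begin{enumerate}
\item Put $z_t^f=f_t(z_{t-1})$. Replace each member $a$ with due time $T$ by $f_t(a)+\sqrt{c_{T-t}}\,\omega'$, where $\omega'\sim N(0,Q_t)$.
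\item Compute $\tilde K_t$ by Algorithm \ref{gain} from the deviations $e^j=a^j-z_t^f$ of the cohort due at $t$.
\item Reset the members of that cohort to $z_t^f$ and its due time to $t+\tau+1$.
\item Put $z_t=z_t^f+\tilde K_t(y_t-H_tz_t^f)$. Replace each member $a$ with due time $T$ by
\[
a+\tilde K_t\big(y_t+\sqrt{c_{T-t-1}}\,\eta'-H_ta\big),\qquad\eta'\sim N(0,R_t).
\]
\end{enumerate}
\end{algo}

A young cohort receives large perturbations, which fall to their nominal size as its due time approaches. Any direction that the filter fails to damp thus becomes large enough in the cohort to affect its total error.

\subsection{Implications on the State Estimate}

\begin{theorem}\label{main}
Let the linear Gaussian system \eqref{model} satisfy (A1) and (A2) with $\delta\le\eps/(640\kappa^4)$. Then Algorithm \ref{spenkf} uses
\[
n\le C\kappa^{12}\,\frac{L^2}{\eps^2}\,\log\frac\kappa\eps\,\log^2\frac{\kappa p}\eps
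\]
model runs per cycle, and for every $t\ge1$,
\[
\E\|z_t-\hat x_t\|^2_{(P_t^a)^{-1}}\le\eps p,\qquad\quad\E\|z_t-x_t\|^2\le(1+\kappa\eps)\tr P_t^a .
\]
\end{theorem}

The ensemble size does not depend on a time horizon. The expectation includes the randomness of the ensemble, so it accounts for the unrepresentative samples that must occur in an infinite run. With $d$ non-zeros per row of the precision and fixed $\kappa$ and $\eps$, the theorem gives $n=O(d\log^2p)$.

\subsection{Implications on the Ensemble Size}

No method based on forward runs can do much better.

\begin{theorem}\label{lower}
Let $L\ge1$, $0<\eps\le1/100$, $p\ge L^2\eps^{-5}$, and
\[
1\le n\le10^{-5}\eps^{-2}\max(L^2,\log p).
\]
Consider any randomized algorithm that knows $x_0,Q_t,R_t,H_t$, sees $y_1,y_2$, evaluates each $f_t$ at no more than $n$ adaptively chosen points, and returns $z_2$. There is a system satisfying (A1) and (A2) with $\kappa=5$ and $\delta=0$ for which $\E\|z_2-\hat x_2\|^2>\eps p$.
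\end{theorem}

For fixed $\kappa\ge5$ and in this range of parameters, the worst-case ensemble size is therefore $L^2/\eps^2$ up to logarithmic factors. The lower bound already holds at time 2, so filtering forever costs at most logarithmically more than filtering for two steps.

\subsection{Implications on the Kalman Gain Matrix}

One might try to prove Theorem \ref{main} by showing that the ensemble behaves like a sample from the Kalman forecast distribution, and then applying a one-step bound like that of \cite{hou}. On our class, even exact samples of that kind are insufficient.

\begin{theorem}\label{ideal}
Let $p$ be even. Suppose that in \eqref{filter} each $K_t$ is a function of $t,Q_t,R_t,H_t$ and of $n$ independent draws from $N(0,P_t^f)$. The draws are fresh at each time and independent of the system noise. For any choice of these functions,
\[
\sup_{\text{systems}}\ \sup_{t\ge1}\ \frac1p\,\E\|z_t-x_t\|^2\ \ge\ \frac{p}{14000\,n^2},
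\]
where the systems are those satisfying (A1) and (A2) with $\kappa=50$, $L=1$ and $\delta=0$.
\end{theorem}

Such a filter needs order $\sqrt p$ members merely to keep its error per coordinate bounded, while the SPEnKF is nearly optimal with $O(\log^2p)$. The precisions in the proof are dense, with bounded row $\ell_1$ norms. Their Kalman gains differ from a known matrix by a bounded matrix of rank one, so a squared gain error of $O(1/p)$ per coordinate is available with no data at all. The SPEnKF escapes this bound because its members experience the errors of the gains that were actually used.

\subsection{Computational Time and Storage Issues}

Our results count model runs. Each cycle also solves $\ell$ strongly convex problems over $p\times p$ symmetric matrices. Storing the gain and these matrices takes quadratic memory in general. No past model or past observation is kept. We have not optimized the constants or the power of $\kappa$, and the values above are too conservative to serve as practical settings.

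\section{Example Systems}

\subsection{Sparse Networks}

Assumption (A2) concerns the solution of the Riccati recursion. For sparse systems it follows from conditioning.

\begin{proposition}\label{network}
Suppose that $Q_t\succeq2I$, $P_t^a\succeq2I$ and $P_t^f\preceq(\kappa/2)I$, and that $F_t$, $Q_t^{-1}$ and $J_t$ have absolute norm at most $a$, for all $t$. Then for every $0<\delta\le1/\kappa$, (A2) holds with $L=\delta^{-C(\kappa,a)}$, where $C(\kappa,a)$ depends only on $\kappa$ and $a$.
\end{proposition}

The factors of 2 can be obtained from (A1) by rescaling and enlarging $\kappa$. Thus Theorem \ref{main} covers well-conditioned systems on any network of bounded degree, however strong the coupling and even if the network is rewired at every step. The proof uses polynomial approximation of the inverse, as in \cite{demko}; see \cite{shin} for related decay estimates in control.

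\subsection{Non-linear Systems in the Small Noise Limit}

Let each $f_t$ be Lipschitz and continuously differentiable, and consider
\[
x_t=f_t(x_{t-1})+\sigma\omega_t,\qquad y_t=H_tx_t+\sigma\eta_t .
\]
Run Algorithm \ref{spenkf} with $\omega'$ and $\eta'$ multiplied by $\sigma$, and with the deviations in its step 2 divided by $\sigma$. Let $\bar x_t=f_t(\bar x_{t-1})$, $\bar x_0=x_0$, be the noiseless orbit.

\begin{corollary}\label{nonlinear}
Suppose that the linear system with $F_t=Df_t(\bar x_{t-1})$ satisfies the hypotheses of Theorem \ref{main}, and let $P_t^a$ be its analysis covariance. For each fixed $p$ and $t$,
\[
\limsup_{\sigma\to0}\sigma^{-2}\E\|z_t-x_t\|^2\le(1+\kappa\eps)\tr P_t^a .
\]
For any estimators based on $y_1,\dots,y_t$, the corresponding lower limit is at least $\tr P_t^a$.
\end{corollary}

The ensemble size is still independent of $t$, and no derivative of $f_t$ is computed. We do not claim that the limit is uniform in $t$ or $p$.

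\section{Discussion}

For well-conditioned linear Gaussian systems, a sparse forecast precision is enough for nearly optimal filtering at all times with a polylogarithmic ensemble. Neither the pattern nor any structure of the dynamics needs to be known. The proof also explains the special role of the precision. It is the matrix of the filter's Lyapunov function, so its sparsity allows a small ensemble to enforce the decrease of that function, even when the actual error covariance has no structure.

Our guarantee is for the SPEnKF. Whether the original PEnKF satisfies it remains open; Theorem \ref{ideal} does not apply to that filter, since its members are not exact Kalman samples. We also do not know whether the second factor of $\log p$, which comes from the number of cohorts, is necessary. The largest remaining problem is the non-linear case at a fixed noise level, where the deviations of the members no longer follow the same recursion as the true error.

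\section*{Appendix}

\begin{definition*}\leavevmode
\begin{enumerate}[label=(D\arabic*)]
\item $\Theta_t^*=(P_t^f)^{-1}$ and $G_t=\Theta_t^*+J_t=(P_t^a)^{-1}$. Under (A1), $I/\kappa\preceq\Theta_t^*\preceq G_t\preceq I$. Time indices are omitted when they are clear.
\item If $e\sim N(0,\Sigma)$ and $\eta\sim N(0,R)$ are independent and $\bd=He+\eta$, then $e-K\bd$ has covariance
\[
\Psi_K(\Sigma)=(I-KH)\Sigma(I-KH)^T+KRK^T .
\]
With $V=H\Sigma H^T+R$ and $K_\Sigma=\Sigma H^TV^{-1}$, completing the square gives
\begin{equation}\label{square}
\Psi_K(\Sigma)=\Psi_{K_\Sigma}(\Sigma)+D(K),\qquad D(K)=(K-K_\Sigma)V(K-K_\Sigma)^T\succeq0 .
\end{equation}
\item $\nu=1+\lceil64\kappa\log\kappa\rceil$ and $\beta=(1-1/\kappa)^\tau$. The choices of $\tau$ and $\ell$ give
\begin{equation}\label{params}
\beta\le\theta\alpha,\qquad c_\tau\ge32\kappa p/\alpha,\qquad\chi^\ell\le\mu .
\end{equation}
\end{enumerate}
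\end{definition*}

\begin{lemma}\label{ric}
Assume (A1). Let $\gamma\in[0,1]$ and $\Sigma\succeq(1-\gamma)P_t^f$, and let $K$ be any gain. Then
\begin{enumerate}[label=(\alph*)]
\item $F_{t+1}^T\Theta_{t+1}^*F_{t+1}\preceq(1-1/\kappa)G_t$;
\item $\Psi_K(\Sigma)\succeq(1-\gamma)P_t^a$, and $F_{t+1}\Psi_K(\Sigma)F_{t+1}^T+Q_{t+1}\succeq\big(1-\gamma(1-1/\kappa)\big)P_{t+1}^f$;
\item $\tr\big(G_t\Psi_{K_t^*}(\Sigma)\big)\le p+\tr\big(\Theta_t^*(\Sigma-(1-\gamma)P_t^f)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q_{t+1}\succeq P_{t+1}^f/\kappa$, we have $F_{t+1}P_t^aF_{t+1}^T\preceq(1-1/\kappa)P_{t+1}^f$. Both this and (a) are equivalent to $\|(\Theta_{t+1}^*)^{1/2}F_{t+1}G_t^{-1/2}\|^2\le1-1/\kappa$.

By \eqref{square}, $\Psi_K(\Sigma)\succeq(1-\gamma)\Psi_K(P_t^f)\succeq(1-\gamma)P_t^a$. So the second matrix in (b) dominates $(1-\gamma)P_{t+1}^f+\gamma Q_{t+1}$, which proves (b).

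Finally, $I-K^*H=G^{-1}\Theta^*$, so the left side of (c) equals $p+\tr(\Theta^*G^{-1}\Theta^*(\Sigma-P^f))$. Bound $\Sigma-P^f$ by the positive semidefinite matrix $\Sigma-(1-\gamma)P^f$, and use $0\preceq\Theta^*G^{-1}\Theta^*\preceq\Theta^*$.
\end{proof}

The next lemma is a form of Maurey's sampling argument, close to the transfer principle of Oliveira \cite{oliveira}. It requires no bound on the condition number.

\begin{lemma}\label{maurey}
Let $\hat\Lambda$ be the empirical second moment matrix of $m$ independent $N(0,\Lambda)$ vectors in $\mathbb R^{2p}$. Put $[x]=\sum_j|x_j|\Lambda_{jj}^{1/2}$ and $\varrho=(L^2\log p+\nu)/m$. There is a random $\lambda\ge0$ with $(\E\lambda^\nu)^{1/\nu}\le C(\sqrt\varrho+\varrho)$ such that
\[
|x^T(\hat\Lambda-\Lambda)x|\le\lambda\big(x^T\Lambda x+2[x]^2/L^2\big)\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Discard coordinates of variance zero. Let $s=\lceil L^2\rceil+1$. Let $\lambda$ be the least number such that $|v^T(\hat\Lambda-\Lambda)v|\le\lambda v^T\Lambda v$ for all $v$ with at most $s$ non-zero entries.

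With probability at least $1-2e^{-u^2/2}$, an $m\times s'$ standard Gaussian matrix with $s'\le s$ maps every unit vector to a vector whose norm is within $\sqrt s+u$ of $\sqrt m$ \cite{davidson}. Apply this after whitening on each of the at most $(2p)^s$ supports. With probability at least $1-2(2p)^se^{-u^2/2}$ we get $\lambda\le2r+r^2$, where $r=(\sqrt s+u)/\sqrt m$. Integrating this tail gives the moment bound.

For $x\ne0$, let $X$ be $[x]\operatorname{sign}(x_j)\Lambda_{jj}^{-1/2}$ times the $j$th basis vector, with probability $|x_j|\Lambda_{jj}^{1/2}/[x]$. Then $\E X=x$ and $X^T\Lambda X=[x]^2$. The average $\bar X$ of $s$ independent copies has at most $s$ non-zero entries. For any fixed $M$,
\[
\E\,\bar X^TM\bar X=(1-1/s)\,x^TMx+\E\,X^TMX/s .
\]
Using this with $M=\hat\Lambda-\Lambda$ and with $M=\Lambda$ yields
\[
(1-1/s)|x^T(\hat\Lambda-\Lambda)x|\le\lambda\big((1-1/s)x^T\Lambda x+2[x]^2/s\big).
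\]
Since $s-1\ge L^2$, the claim follows.
\end{proof}

The following lemma is the main step. Its input covariance $\Sigma$ is arbitrary.

\begin{lemma}\label{key}
Assume the hypotheses of Theorem \ref{main}. For any input, Algorithm \ref{gain} returns $\tilde K=UH^TR^{-1}$ with $\|U\|\le\kappa$. If the inputs are independent $N(0,\Sigma)$ vectors and $S=\tr\Sigma+p$, then
\[
(1-\theta)\tr\big(GD(\tilde K)\big)\le\tr\big(GD(K^*)\big)+\zeta S
\]
for a random $\zeta\ge0$ with $(\E\zeta^\nu)^{1/\nu}\le\theta\alpha/\kappa$.
\end{lemma}

\begin{proof}
For $\Theta\in\mathcal T\cup\{\Theta^*\}$ we have $\|I-\Theta-J\|\le1-1/\kappa$. By induction, every $K_{(k)}$ and every such $\mathcal K_k(\Theta)$ has the form $UH^TR^{-1}$ with $\|U\|\le\kappa$. Averaging proves the first claim.

Condition on the batches before $k$, and let $(e,\bd)$ be a fresh pair as in (D2). Put
\[
h=H^TR^{-1}\bd,\qquad u=K_{(k)}\bd,\qquad b=e-(I-J)u-h,
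\]
so that $e-\mathcal K_k(\Theta)\bd=b+\Theta u$. Let $\mathcal L(\Theta)=\E\|b+\Theta u\|^2$, and let $\hat{\mathcal L}$ be its empirical version on batch $k$. Since $\E\|h\|^2=\tr(J\Sigma J+J)\le S$,
\[
\E\|u\|^2\le\kappa^2S,\qquad\E\|b\|^2\le4\kappa^2S,\qquad\mathcal L(\Theta)\le4\kappa^2S\quad\text{on }\mathcal T\cup\{\Theta^*\}.
\]

\emph{The fitted step.} Apply Lemma \ref{maurey} to the Gaussian vector $(b,u)$, obtaining $\lambda_k$, and take for $x$ the rows $x^{(i)}$ of the matrix $(I,\ \Theta)$. Let $\sigma_b$ and $\sigma_u$ be the vectors of standard deviations. For $\Theta\in\mathcal T$,
\[
\sum_i[x^{(i)}]^2=\big\|\sigma_b+|\Theta|\sigma_u\big\|^2\le9L^2\kappa^2S .
\]
Summing over the rows gives $\sup_{\mathcal T}|\hat{\mathcal L}-\mathcal L|\le22\kappa^2\lambda_kS$.

Choose $\Theta^\circ\in\mathcal T$ with $\|\Theta^\circ-\Theta^*\|\le\delta$. The square roots of $\mathcal L(\Theta^\circ)$ and $\mathcal L(\Theta^*)$ differ by at most $\delta\kappa\sqrt S$, so $\mathcal L(\Theta^\circ)\le\mathcal L(\Theta^*)+4\kappa^2\delta S$. Also $\|\Theta^\circ\|_F^2\le p\le S$. Comparing the minimizer with $\Theta^\circ$ gives
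\begin{equation}\label{erm}
\mathcal L(\Theta_{(k)})\le\mathcal L(\Theta^*)+r_kS,\qquad r_k=44\kappa^2\lambda_k+4\kappa^2\delta+\mu .
\end{equation}
We have $4\kappa^2\delta\le\mu$. For $C_0$ large enough, the choice of $m$ gives $44\kappa^2(\E\lambda_k^\nu)^{1/\nu}\le\mu$. Thus $(\E r_k^\nu)^{1/\nu}\le3\mu$.

\emph{The competing step.} Define
\[
\xi_k=\tr D(K_{(k)}),\qquad Y_k=\tr\big(GD(K_{(k)})\big),\qquad\Delta=\tr\big(GD(K^*)\big).
\]
Since $H^TR^{-1}=GK^*$, we have $\mathcal K_k(\Theta^*)=(I-G)K_{(k)}+GK^*$. Because $0\preceq G\preceq I$, convexity of the square in an eigenbasis of $G$ gives
\[
\|(I-G)v+Gv'\|^2\le\|v\|^2-\|v\|_G^2+\|v'\|_G^2 .
\]
Take $v=(K_{(k)}-K_\Sigma)\bd$ and $v'=(K^*-K_\Sigma)\bd$ and average over $\bd$. The result is $\tr D(\mathcal K_k(\Theta^*))\le\xi_k-Y_k+\Delta$. Together with \eqref{square}, \eqref{erm} and $Y_k\ge\xi_k/\kappa$, this gives
\[
\xi_{k+1}\le\xi_k-Y_k+\Delta+r_kS\le\chi\xi_k-(1-\theta)Y_k+\Delta+r_kS .
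\]

\emph{Summation.} Multiply by $\chi^{\ell-1-k}$ and sum over $k<\ell$. Since $\xi_\ell\ge0$, $\xi_0\le\tr\Sigma$ and $\sum_k\chi^{\ell-1-k}\ge1$,
\[
(1-\theta)\sum_kw_kY_k\le\Delta+\zeta S,\qquad\zeta=\chi^\ell+\sum_kw_kr_k .
\]
The function $K\mapsto\tr(GD(K))$ is convex, so $\tr(GD(\tilde K))\le\sum_kw_kY_k$. Finally, $(\E\zeta^\nu)^{1/\nu}\le4\mu=\theta\alpha/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound on $n$ follows from the definitions of $\tau$, $\ell$ and $m$.

\emph{Step 1: the law of a cohort.} Put $B_t=F_{t+1}(I-\tilde K_tH_t)$ and $\Phi_{t,s}=B_{t-1}\cdots B_s$, with $\Phi_{t,t}=I$. Put $N_1=Q_1$ and
\[
N_{t+1}=Q_{t+1}+F_{t+1}\tilde K_tR_t\tilde K_t^TF_{t+1}^T .
\]
Then $N_t\succeq I$, and for every $\Sigma$,
\begin{equation}\label{step}
B_t\Sigma B_t^T+N_{t+1}=F_{t+1}\Psi_{\tilde K_t}(\Sigma)F_{t+1}^T+Q_{t+1}.
\end{equation}
The forecast deviation of a member with due time $T$ satisfies
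\[
e_{t+1}=B_te_t+\sqrt{c_{T-t-1}}\,(F_{t+1}\tilde K_t\eta'+\omega'),
\]
and it is zero just after a reset. The observations do not enter this recursion.

Let $\mathcal F_t$ be generated by all random variables drawn for members whose due time, at the moment of the draw, is at most $t$. This includes the draws in Algorithm \ref{gain}. By induction $\tilde K_t$ is $\mathcal F_t$-measurable, so the gains are independent of the system noise. The perturbations of the cohort due at $t$ are independent of $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, its deviations are therefore independent $N(0,\Sigma_t)$ vectors, where
\[
\Sigma_t=\sum_{j=0}^{\min(\tau,t-1)}c_j\,\Phi_{t,t-j}N_{t-j}\Phi_{t,t-j}^T .
\]

Let $\Sigma_t^0$ be the same sum with every $c_j$ replaced by 1. It is obtained by iterating \eqref{step}, either from $N_1=P_1^f$ or $\tau$ times from $N_{t-\tau}\succeq0$. Lemma \ref{ric}(b) gives
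\begin{equation}\label{floor}
\Sigma_t\succeq\Sigma_t^0\succeq(1-\beta)P_t^f,\qquad\Sigma_t^a:=\Psi_{\tilde K_t}(\Sigma_t)\succeq(1-\beta)P_t^a .
\end{equation}
We may thus define $X_t^f,X_t^a\ge0$ by
\[
W_t^f:=\tr(\Theta_t^*\Sigma_t)=p(1-\beta+X_t^f),\qquad W_t^a:=\tr(G_t\Sigma_t^a)=p(1-\beta+X_t^a).
\]

\emph{Step 2: contraction.} We have $c_{j+1}=(1+\theta)c_j-\theta(1-\alpha)$ and $c_0\le c_1$. In the sum for $\Sigma_{t+1}$, raise the coefficient of $N_{t+1}$ to $c_1$ and, if $t>\tau$, add the term with $j=\tau+1$. This gives
\[
\Sigma_{t+1}\preceq(1+\theta)\big(B_t\Sigma_tB_t^T+N_{t+1}\big)-\theta(1-\alpha)\big(B_t\Sigma_t^0B_t^T+N_{t+1}\big).
\]
By \eqref{step}, the first matrix in parentheses is at most $P_{t+1}^f+F_{t+1}(\Sigma_t^a-(1-\beta)P_t^a)F_{t+1}^T$. By Lemma \ref{ric}(b), the second is at least $(1-\beta)P_{t+1}^f$. Take the trace against $\Theta_{t+1}^*$ and use Lemma \ref{ric}(a), \eqref{floor} and $1/\kappa=4\theta$:
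\begin{equation}\label{fore}
X_{t+1}^f\le(1+\theta)(1-4\theta)X_t^a+\theta\alpha+2\beta\le(1-3\theta)X_t^a+3\theta\alpha .
\end{equation}
Since $X_1^f=\beta$, this also holds at $t=0$ if we set $X_0^a=0$.

Now apply Lemma \ref{key}, conditionally on $\mathcal F_{t-1}$, with $\Sigma=\Sigma_t$. Let $A=\tr(G\Psi_{K_\Sigma}(\Sigma))-(1-\beta)p$, which is non-negative by Lemma \ref{ric}(b). By \eqref{square} and Lemma \ref{ric}(c),
\[
pX_t^a=A+\tr(GD(\tilde K_t)),\qquad A+\tr(GD(K_t^*))\le p(X_t^f+\beta).
\]
Also $S\le\kappa p(X_t^f+2)$. Hence
\begin{equation}\label{ana}
(1-\theta)X_t^a\le X_t^f+\beta+\kappa\zeta_t(X_t^f+2),\qquad\E\big((\kappa\zeta_t)^\nu\mid\mathcal F_{t-1}\big)\le(\theta\alpha)^\nu .
\end{equation}

For $X\ge0$ write $\langle X\rangle_s=\E(X^\nu\mid\mathcal F_s)^{1/\nu}$. The variable $X_t^f$ is $\mathcal F_{t-1}$-measurable. For $s<t$, \eqref{fore}, \eqref{ana} and Minkowski's inequality give
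\[
(1-\theta)\langle X_t^a\rangle_s\le(1+\theta)\big((1-3\theta)\langle X_{t-1}^a\rangle_s+3\theta\alpha\big)+3\theta\alpha .
\]
Since $(1+\theta)(1-3\theta)\le(1-\theta)^2$ and $\theta\le1/8$, we get $\langle X_t^a\rangle_s\le(1-\theta)\langle X_{t-1}^a\rangle_s+8\theta\alpha$. Therefore
\begin{equation}\label{drift}
\langle X_t^a\rangle_s\le(1-\theta)^{t-s}X_s^a+8\alpha\qquad(0\le s\le t).
\end{equation}
Taking $s=0$ shows that $\E W_t^a\le(1+8\alpha)p$.

\emph{Step 3: products over time.} The first claim of Lemma \ref{key} gives $\|I-\tilde KH\|\le\kappa^2$ and $\|\tilde KR\tilde K^T\|\le\kappa^2$. By (A1), $\|Q_t\|\le\kappa$, and $\|F_t\|^2\le\kappa$ for $t\ge2$. So $\|B_t\|^2\le\kappa^5$ and $\|N_t\|\le\kappa^4$. As $c_j\le\kappa^j$, we always have
\[
\|\Sigma_t\|\le\kappa^{6\tau+5},\qquad X_t^a\le\|\Sigma_t^a\|\le\kappa^{6\tau+10}\le\kappa^{16\tau}.
\]
The choice of $\nu$ ensures that $(1-\theta)^{(\nu-1)\tau}\kappa^{16\tau}\le1$. For $s=\max(t-\nu\tau,0)$, \eqref{drift} then bounds both $\langle X_t^a\rangle_s$ and $\langle X_{t-1}^a\rangle_s$ by 2. With \eqref{fore}, this gives
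\[
\langle W_t^a\rangle_s\le4p,\qquad\langle W_t^f\rangle_s\le4p .
\]
It follows that, whenever $t-i\tau\ge1$,
\begin{equation}\label{prod}
\E\big(W_t^a\,W_{t-\tau}^f\cdots W_{t-i\tau}^f\big)\le(4p)^{i+1}.
\end{equation}
To see this, group the factors at times $t-j\tau$ by the residue of $j$ modulo $\nu$, and apply H\"older's inequality with exponent $\nu$ to the $\nu$ groups. Within a group the times are $\nu\tau$ apart. Conditioning successively from the latest time, each $\nu$th power contributes at most $(4p)^\nu$.

\emph{Step 4: the true error.} Given the gains, $x_t-z_t^f$ is centered with covariance $\Gamma_t=\sum_{s=1}^t\Phi_{t,s}N_s\Phi_{t,s}^T$. For $t\le\tau$ we have $\Gamma_t\preceq\Sigma_t$. For $t>\tau$,
\[
\Gamma_t=\sum_{j<\tau}\Phi_{t,t-j}N_{t-j}\Phi_{t,t-j}^T+\Phi_{t,t-\tau}\Gamma_{t-\tau}\Phi_{t,t-\tau}^T,\qquad\Gamma_{t-\tau}\preceq(\tr\Gamma_{t-\tau})N_{t-\tau}.
\]
Thus $\Gamma_t\preceq M_t\Sigma_t$, where $M_t=1$ for $t\le\tau$, and for $t>\tau$,
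\[
M_t=1+\frac{\tr\Gamma_{t-\tau}}{c_\tau}\le1+\frac\kappa{c_\tau}W_{t-\tau}^fM_{t-\tau}.
\]
Since $M_t\ge1$, the conditional covariance of $x_t-z_t$ satisfies $\Psi_{\tilde K_t}(\Gamma_t)\preceq M_t\Sigma_t^a$. Expand the recursion for $M_t$, and use \eqref{prod} and $4\kappa p/c_\tau\le\alpha/8$ from \eqref{params}:
\[
\E\|x_t-z_t\|_{G_t}^2\le\E(M_tW_t^a)\le(1+8\alpha)p+4p\sum_{i\ge1}\Big(\frac\alpha8\Big)^i\le(1+\eps)p .
\]
The Kalman error $x_t-\hat x_t$ is centered and independent of the observations and the gains, and $\E\|x_t-\hat x_t\|_{G_t}^2=p$. Subtracting gives $\E\|z_t-\hat x_t\|_{G_t}^2\le\eps p$. The second bound follows from the same orthogonality, $G_t\succeq I/\kappa$ and $\tr P_t^a\ge p$.
\end{proof}

The next lemma is a density comparison of the kind in Diaconis, Eaton and Lauritzen \cite{del}.

\begin{lemma}\label{haar}
Let $n+1\le q$, and let $Z$ be the upper left $2q\times n$ corner of a Haar orthogonal matrix of size $4q$. Its density is at most $e^{n(n+1)}\varphi$, where $\varphi$ is the density of a matrix with independent $N(0,1/(4q))$ entries.
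\end{lemma}

\begin{proof}
Put $a=2q$ and $b=q-(n+1)/2\ge q/2$. On $Z^TZ\prec I$ the density is \cite{del}
\[
\pi^{-qn}\prod_{i=1}^n\frac{\Gamma(a-(i-1)/2)}{\Gamma(a-q-(i-1)/2)}\ \det(I-Z^TZ)^b,
\]
and it vanishes elsewhere. We have $\varphi(Z)=(a/\pi)^{qn}e^{-a\|Z\|_F^2}$. Each ratio of gamma functions is at most
\[
\prod_{j=1}^q(a-j)\le a^q\exp\Big(-\int_q^a\log(a/s)\,ds\Big).
\]
Each eigenvalue $x$ of $Z^TZ$ satisfies $b\log(1-x)+ax\le\int_b^a\log(a/s)\,ds$, by maximizing over $x$. So the logarithm of the density ratio is at most $n\int_b^q\log(a/s)\,ds\le n\frac{n+1}2\log4\le n(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The systems.} Divide the state into a source block of size $4q$, an observed block of size $q$, a hidden block of size $q$, and idle coordinates. We will choose $p/7\le q\le p/6$. Let $x_0=0$ and $Q_t=R_t=2I$, and let $H_t$ select the observed block.

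Let $A$ be a random $q\times q$ matrix with $\|A\|\le1/2$ and with a non-random value of $\|A\|_F^2\ge25\eps q$. Put
\[
B=\begin{pmatrix}I&A^T\\A&I\end{pmatrix}^{1/2}.
\]
Let $U$ be an independent Haar orthogonal matrix of size $4q$, and let $U_1$ be its first $2q$ rows. The matrix $F_2$ maps the source block to the observed and hidden blocks by $BU_1$, and is otherwise zero. Set $F_t=0$ for $t\ne2$.

On the observed and hidden blocks, $P_2^f=2I+2B^2\preceq5I$. Elsewhere, and at all other times, the forecast covariance is $2I$. Since $J_t\preceq I/2$, (A1) holds with $\kappa=5$. Given $(A,U)$, the vectors $y_1\sim N(0,4I)$ and $y_2\sim N(0,6I)$ are independent. Hence $(y_1,y_2)$ is independent of $(A,U)$. The hidden block of $\hat x_2$ is $Ay_2/3$.

\emph{The information in the runs.} By linearity we may assume that the source components $v_1,\dots,v_n$ of the queries to $F_2$ are orthonormal. Condition on $A$, the observations, the randomness of the algorithm, and $Uv_1,\dots,Uv_{j-1}$. Then $Uv_j$ is uniform on the unit sphere orthogonal to the previous images. So the answers have the form $BZ$, with $Z$ as in Lemma \ref{haar} and independent of $A$, the observations and the randomness of the algorithm. Consequently
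\begin{equation}\label{risk}
\E\|z_2-\hat x_2\|^2\ge\tfrac23\,\E\|A-\E(A\mid BZ)\|_F^2=\tfrac23\big(\|A\|_F^2-\E\tr(A^TA')\big),
\end{equation}
where $A'$ is a conditionally independent copy of $A$ given $BZ$.

The mutual information $\mathcal I$ between $A$ and $BZ$ is at most the average relative entropy of the law of $BZ$, given $A$, with respect to $\varphi$. We have $\E\|BZ\|_F^2=\E\|Z\|_F^2$, because $\E ZZ^T$ is a multiple of $I$ and $\tr B^2=2q$. Lemma \ref{haar} and a change of variables give
\begin{equation}\label{info}
\mathcal I\le n(n+1)-\tfrac n2\E\log\det(I-A^TA)\le n(n+1)+n\|A\|_F^2 .
\end{equation}

Both priors below build $A$ from independent blocks. Each non-zero block is a fixed multiple of a uniformly distributed element $O_i$ of a compact group of orthogonal matrices. By independence and data processing, the mutual informations $\mathcal I_i$ between $O_i$ and $O_i'$ sum to at most $\mathcal I$. The variational formula for relative entropy gives, for $u>0$,
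\begin{equation}\label{dv}
u\,\E\tr(O_i^TO_i')\le\mathcal I_i+\log\E e^{u\tr O_i}.
\end{equation}
We will show that $\E\tr(A^TA')\le\|A\|_F^2/2$. Then \eqref{risk} is at least $25\eps q/3>\eps p$, and some realization of $(A,U)$ proves the theorem.

\emph{Case $L^2\ge\log p$.} Let $\gamma^2=25\eps$ and $h=\lfloor L^2/\gamma^2\rfloor$. Let $q$ be the largest multiple of $h$ with $6q\le p$. Take $A=\gamma O$, where $O$ is block diagonal with independent Haar orthogonal blocks of size $h$. Since $\ab O\le\sqrt h$, the matrix
\[
(2I+2B^2)^{-1}=\frac1{4-\gamma^2}\begin{pmatrix}I&-A^T/2\\-A/2&I\end{pmatrix}
\]
has absolute norm at most $L$. So (A2) holds with $\delta=0$. The hypotheses on $n$ and $p$ give $n\le h/(48\gamma^2)$ and $2n\le\gamma^2q$. Thus $n+1\le q$, and \eqref{info} gives $\mathcal I\le qh/24$.

An $h\times h$ standard Gaussian matrix $\Xi$ has polar form $O_i(\Xi^T\Xi)^{1/2}$ with independent factors. Hence $\E(\Xi\mid O_i)=\bar sO_i$, where $\bar s$ is the mean singular value. A randomly chosen singular value has second moment $h$ and fourth moment $2h^2+h$, so H\"older's inequality gives $\bar s^2\ge h/3$. By Jensen's inequality, $\E e^{u\tr O_i}\le\E e^{u\tr\Xi/\bar s}\le e^{3u^2/2}$. Summing \eqref{dv} with $u=h/6$ over the $q/h$ blocks gives
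\[
\E\tr(A^TA')\le\gamma^2(6\mathcal I/h+q/4)\le\gamma^2q/2=\|A\|_F^2/2 .
\]

\emph{Case $L^2<\log p$.} Let $k=\lfloor1/(100\eps)\rfloor$. Let $q=kr$ be the largest multiple of $k$ with $6q\le p$. Take for $2kA$ a $k\times k$ array of independent uniform permutation matrices of size $r$. Then $\ab A=1/2$ and $\|A\|_F^2=q/(4k)$. A Neumann series gives $\ab{(2I+2B^2)^{-1}}\le1/3$, so (A2) holds with $\delta=0$.

Since $p\ge\eps^{-5}$, we have $\log r\ge\frac45\log p\ge8$, $\ n\le k^2\log r$ and $n(n+1)\le q$. So \eqref{info} gives $\mathcal I\le kq(1+\frac14\log r)$. The trace of $O_i$ counts fixed points, and $\E e^{u\tr O_i}=\sum_{j=0}^r(e^u-1)^j/j!\le\exp(e^u)$. Summing \eqref{dv} with $u=\log r$ over the $k^2$ blocks gives
\[
\E\tr(A^TA')\le\frac{\mathcal I+kq}{4k^2\log r}\le\frac q{8k}=\frac{\|A\|_F^2}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ideal}]
Let $p=2q$ and write $x=(x',x'')$. Take $H_tx=x'$, $Q_t=R_t=2I$, $x_0=0$ and $F_1=0$. Let $v_t$ and $s_t$, $t\ge1$, be independent and uniform on $\{\pm q^{-1/2}\}^q$. Put $g_t=(v_t,s_t)$ and
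\[
F_tx=2(s_{t-1}^Tx'')\,g_t\qquad(t\ge2).
\]
For fixed signs, let $\pi_t$ be the Kalman analysis variance of $s_t^Tx_t''$. The estimator $v_t^Ty_t$ has error variance 6, so $\pi_t\le6$. For $t\ge2$,
\[
P_t^f=2I+4\pi_{t-1}g_tg_t^T\preceq50I .
\]
By induction and sign symmetry, $\pi_t$ does not depend on the signs. The precision is $I/2-cg_tg_t^T$ with $0\le c\le1/4$, so its rows have $\ell_1$ norm at most 1. Every realization therefore lies in the stated class.

Suppose that the supremum in the theorem is a finite number $b$, and include the signs in all expectations. The observation noise alone contributes $2\E\|K_t\|_F^2$ to the error, so $\E\|K_t\|_F^2\le bp/2$. Let $K_t''$ be the last $q$ rows of $K_t$. Put $k_t=s_t^TK_t''v_t$ and $a_t=s_t^T(x_t''-z_t'')$. For $t\ge2$, $a_t$ is $2(1-k_t)a_{t-1}$ plus a term linear in $(\omega_t,\eta_t)$, and $k_t$ is independent of $a_{t-1}$. Thus
\[
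\E a_t^2\ge4(1-\E k_t)^2\,\E a_{t-1}^2,\qquad\E a_1^2\ge2 .
\]
Since $\E a_t^2\le bp$ for all $t$, there is a $t\ge2$ with $\E k_t>1/4$.

Write the draws at that time as $\sqrt2\,u^j+2\sqrt{\pi_{t-1}}\,\xi_jg_t$, with independent standard Gaussian $u^j\in\mathbb R^p$ and $\xi\in\mathbb R^n$. Given $\xi$, the signs are observed in independent scalar Gaussian channels with signal-to-noise ratio $\gamma\le12\|\xi\|^2/q$. In such a channel the posterior mean of the sign has second moment $\E\tanh(\gamma+\sqrt\gamma N)$, with $N\sim N(0,1)$. This is at most $\gamma$, since $\tanh$ is odd and 1-Lipschitz.

Let $\hat s$ and $\hat v$ be the posterior means of $s_t$ and $v_t$ given $\xi$ and the draws. Conditional independence gives $\E k_t=\E(\hat s^TK_t''\hat v)$ and
\[
\E\|\hat s\|^2\|\hat v\|^2\le144\,\E\|\xi\|^4/q^2\le1728\,n^2/p^2 .
\]
By the Cauchy--Schwarz inequality, $1/16<(bp/2)(1728n^2/p^2)$. Hence $b>p/(13824n^2)$.
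\end{proof}

\begin{proof}[Proof of Proposition \ref{network}]
For $t=1$ the precision is $Q_1^{-1}$, so let $t\ge2$. The precision $\mathcal A$ of $(x_1,\dots,x_t)$ given $y_1,\dots,y_{t-1}$ has the quadratic form
\[
v^T\mathcal Av=\sum_{s\le t}\|g_s\|^2_{Q_s^{-1}}+\sum_{s<t}\|v_s\|^2_{J_s},\qquad g_s=v_s-F_sv_{s-1},\quad v_0=0 .
\]
Hence $\|\mathcal A\|\le(1+\sqrt\kappa)^2+1\le4\kappa$ and $\ab{\mathcal A}\le a(1+a)^2+a$. We have $\|v_1\|_{\Theta_1^*}=\|g_1\|_{Q_1^{-1}}$. By Lemma \ref{ric}(a) and $\Theta_s^*\preceq Q_s^{-1}$,
\[
\|v_{s+1}\|_{\Theta_{s+1}^*}\le\Big(1-\frac1{2\kappa}\Big)\|v_s\|_{\Theta_s^*}+\|v_s\|_{J_s}+\|g_{s+1}\|_{Q_{s+1}^{-1}} .
\]
Taking $\ell_2$ norms over $s$ gives $\sum_s\|v_s\|_{\Theta_s^*}^2\le8\kappa^2\,v^T\mathcal Av$. So $\mathcal A\succeq I/(8\kappa^3)$.

Let $\mathcal A_{<}$ be the principal submatrix for times before $t$, which obeys the same bounds. The Schur complement formula gives
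\[
\Theta_t^*=\mathcal A_{tt}-\frac1{4\kappa}\sum_{j\ge0}\mathcal A_{t<}\Big(I-\frac{\mathcal A_<}{4\kappa}\Big)^j\mathcal A_{<t}.
\]
Truncating after $\lceil C\kappa^4\log(\kappa/\delta)\rceil$ terms gives a symmetric matrix within $\delta$ of $\Theta_t^*$. By submultiplicativity, its absolute norm is at most $\delta^{-C(\kappa,a)}$. It satisfies the spectral constraints of $\mathcal T_t$ because $\Theta_t^*\succeq2I/\kappa$, $G_t\preceq I/2$ and $\delta\le1/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nonlinear}]
Subtract $\bar x_t$ from the state, the estimate and every member, and divide by $\sigma$. This gives the unit noise system and Algorithm \ref{spenkf}, with the dynamics
\[
f_t^\sigma(v)=\big(f_t(\bar x_{t-1}+\sigma v)-\bar x_t\big)/\sigma .
\]
As $\sigma\to0$, $f_t^\sigma(v)\to F_tv$ locally uniformly, and $\|f_t^\sigma(v)\|\le\operatorname{Lip}(f_t)\|v\|$. The output of Algorithm \ref{gain} is continuous in its input, since each step has a unique minimizer over a fixed compact set. It is bounded by Lemma \ref{key}.

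Use the same Gaussian variables for all $\sigma$. By induction on $t$, the rescaled vectors converge to those of the linear system. They are dominated by a constant times the sum of the norms of finitely many Gaussian vectors. Dominated convergence and Theorem \ref{main} give the upper bound.

For the lower bound, let $\rho$ be the joint density of $x=(x_1,\dots,x_t)$ and $(y_1,\dots,y_t)$. The posterior Cram\'er--Rao inequality \cite{tichavsky} states that the mean squared error matrix of any estimator of $x$ dominates the inverse of $\E(\nabla_x\log\rho\,\nabla_x\log\rho^T)$. Here
\[
\sigma\nabla_{x_s}\log\rho=-Q_s^{-1}\omega_s+H_s^TR_s^{-1}\eta_s+\mathbf 1_{s<t}\,Df_{s+1}(x_s)^TQ_{s+1}^{-1}\omega_{s+1}.
\]
By dominated convergence, $\sigma^2$ times the information matrix tends to the posterior precision of the path in the linear system. The last diagonal block of its inverse is $P_t^a$.
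\end{proof}

\end{document}
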